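# Accelerating Marginal Boosting by Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost$_\varrho$ comes within $\varepsilon$ of the maximum margin on $N$ examples after $O(\log(N)/\varepsilon^2)$ calls to the base learner. We ask how many calls are needed when the learner's output is an $L$-Lipschitz function of the example weights, and whether AdaBoost$_\varrho$ profits from this continuity. The answer depends on how the weights are passed to the learner. Given the exact weights, the algorithm can still need $\Omega(\log(N)/\varepsilon^2)$ calls. Given a random subsample of size $\Theta(L/\varepsilon)$ drawn from them, the same algorithm with line search needs only $O(L\log(N)/\varepsilon)$. The speed-up is caused by the sampling error. With $B$ calls per round, the number of rounds drops to $O(1+L\log(N)/(\varepsilon\log(eB)))$. Under mild conditions on the parameters, we prove that this is optimal up to a constant factor among all boosting algorithms, including randomized ones.

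## 1 Introduction

A boosting algorithm maintains a weighting of the training examples and repeatedly asks a base learner for a hypothesis with a large *edge*, i.e. a large weighted correlation with the labels. There are two ways to ask. In *reweighting* the learner receives the weights. In *resampling* it receives a sample drawn from them [3]. The usual analysis regards the second as an approximation of the first, and takes the sample large enough to make the difference harmless.

Rätsch and Warmuth [1] showed that if every edge is at least the maximum margin $\varrho^*$, then AdaBoost$_\varrho$ reaches the target margin $\varrho=\varrho^*-\varepsilon$ in about $2\log(N)/\varepsilon^2$ iterations. They found a suitable target by binary search, and later computed it from the observed edges [2]. For arbitrary base learners and large $N$ this rate is optimal [4].

In their treatment of infinite hypothesis spaces [1, Section 3.4], they single out base learners whose output depends *continuously* on the weights. There continuity serves only to close a duality gap. We ask what it is worth in speed, and whether AdaBoost$_\varrho$ benefits from it. For learners with Lipschitz constant $L\ge1$ we prove three results.

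- With resampling and line search, AdaBoost$_\varrho$ needs $O(L\log(N)/\varepsilon)$ calls. Using $B$ subsamples per round saves a further factor of order $\log B$ in rounds (Theorem 4).
- No boosting algorithm does better by more than a constant factor, in the parameter range of Theorem 5.
- With reweighting, AdaBoost$_\varrho$ can need $\Omega(\log(N)/\varepsilon^2)$ calls even for constant $L$ (Theorem 6).

The closest upper bound comes from optimization. The analyses of Mirror-Prox [5] and optimistic mirror descent [6] also give $O(L\log(N)/\varepsilon)$ sequential calls in our setting, by predicting the next hypothesis. For $B=1$, then, what is new is that sampling noise alone yields this rate, and that the rate is optimal. For large $B$ we need fewer rounds than these methods. The closest lower bounds we know on the simplex are the $\tilde\Omega(\varepsilon^{-2/3})$ bounds for matrix games [7, 8]. That exponent is tight for such games [9], and our hard learner is nonlinear.

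Lipschitz base learners were studied by Kutin and Niyogi [10] with a view to generalization. For parallel boosting with edge $\gamma$ and VC dimension $v$, the known trade-off is essentially $v\log(N)/(\gamma^2\log B)$ rounds, once $B$ is exponential in $v$ [11]. Our bound is linear in the inverse accuracy and does not depend on the hypothesis class.

Section 2 describes the algorithm. Section 3 proves its convergence rate and the matching lower bound. Section 4 works out an example on which reweighting is slow.

## 2 Marginal Boosting by Resampling

Fix examples $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)$ with $N\ge2$, and let $\mathcal P^N$ be the probability simplex. On a weighting $\mathbf d\in\mathcal P^N$ the base learner returns a hypothesis $h_{\mathbf d}$ with values in $[-1,1]$. We identify it with the vector
$$\mathbf u(\mathbf d)=(y_nh_{\mathbf d}(\mathbf x_n))_{n=1}^N .$$
A *subsample* is a sequence $S=(z_1,\dots,z_m)$ of example indices. We write $\hat{\mathbf d}_S$ for its empirical distribution and put $\mathbf u_S=\mathbf u(\hat{\mathbf d}_S)$. Logarithms are natural unless a base is shown.

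**Algorithm 1** Resampled AdaBoost$_\varrho$

1. **Input:** accuracy $\varepsilon$, subsample size $m$, number $B$ of calls per round.
2. **Initialize:** $d^1_n=1/N$ for all $n$.
3. **Do for** $t=1,2,\dots$
   - (a) Draw $B$ independent subsamples $S_{t,j}$, each of $m$ independent indices from $\mathbf d^t$. Obtain $\mathbf u_{t,j}=\mathbf u_{S_{t,j}}$.
   - (b) Set the targets $\varrho_{t,j}=\varrho(S_{t,j})$, where $\varrho(S)=\langle\hat{\mathbf d}_S,\mathbf u_S\rangle-\varepsilon$.
   - (c) Choose $\alpha_{t,1},\dots,\alpha_{t,B}\ge0$ to minimize
   $$Z_t=\sum_n d^t_n\exp\Big\{-\sum_j\alpha_{t,j}\big(u_{t,j}(n)-\varrho_{t,j}\big)\Big\}.$$
   - (d) Let $d_n^{t+1}$ be the $n$-th term of this sum divided by $Z_t$.
4. **Break if** $Z_1\cdots Z_t\le1/N$.
5. **Output:** the convex combination with coefficients proportional to the $\alpha_{t,j}$.

Step (c) has one exceptional case. If some nonzero $\boldsymbol\alpha\ge0$ satisfies $\sum_j\alpha_j(u_{t,j}(n)-\varrho_{t,j})\ge0$ for all $n$, we output that combination immediately. Otherwise $Z_t$ tends to infinity with $\|\boldsymbol\alpha\|$, so the minimum is attained.

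For $B=1$ this is AdaBoost$_\varrho$ with the line search that Schapire and Singer [12] proposed for real-valued hypotheses. As in [2], the target is an observed edge minus $\varepsilon$, so $\varrho^*$ need not be known. A fixed target works too (see Section 3.3).

Informally, the algorithm is fast for the following reason. Suppose the edge of a hypothesis on $\mathbf d^t$ exceeds the target by $\Delta$, and its entries have standard deviation $\sigma$ under $\mathbf d^t$. The line search then achieves $\log Z_t\approx-\Delta^2/(2\sigma^2)$. With reweighting, $\Delta=\varepsilon$.

With resampling, the edge on $\mathbf d^t$ differs from the edge on the subsample by an overfitting term of order $L/m$ and a fluctuation of order $\sigma/\sqrt m$. For $m\approx L/\varepsilon$ the first is absorbed by $\varepsilon$, while the second can be far larger. An unfavorable fluctuation does no harm, because the coefficient may be zero. A favorable one gains about $1/m$, since $\sigma$ cancels. Thus about $m\log N$ rounds suffice.

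## 3 Detailed Analysis

### 3.1 Stable learning and margins

The edge of the learner on $\mathbf d$ is $\langle\mathbf d,\mathbf u(\mathbf d)\rangle$. The margin of a convex combination of hypotheses is its smallest coordinate, and $\varrho^*$ is the supremum of these margins over the hypothesis class, which may be infinite. The learner *guarantees edge $\gamma$* if its edge is at least $\gamma$ on every $\mathbf d$. The assumption in [1] is that it guarantees $\varrho^*$.

For $L>0$ we call the learner *$L$-stable* if
$$\|\mathbf u(\mathbf d)-\mathbf u(\mathbf d')\|_\infty\le L\|\mathbf d-\mathbf d'\|_1\qquad\text{for all }\mathbf d,\mathbf d'\in\mathcal P^N .$$

Regularized kernel methods are the standard example [13]. Suppose the kernel is bounded by 1 and $h_{\mathbf d}$ minimizes $\sum_nd_n\phi(y_nh(\mathbf x_n))+\frac\lambda2\|h\|^2$ for a convex 1-Lipschitz loss $\phi$. Strong convexity gives $\lambda\|h_{\mathbf d}-h_{\mathbf d'}\|^2\le\|\mathbf d-\mathbf d'\|_1\|h_{\mathbf d}-h_{\mathbf d'}\|$. After clipping to $[-1,1]$, this learner is $1/\lambda$-stable.

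Fix an $L$-stable learner and a weighting $\mathbf d$, and draw $S$ from the product distribution $\mathbf d^{\otimes m}$. Changing one index changes each coordinate of $\mathbf u_S$ by at most $\beta=2L/m$. We center the hypothesis and split it into its mean and a remainder:
$$\bar{\mathbf u}_S=\mathbf u_S-\langle\mathbf d,\mathbf u_S\rangle\mathbf 1,\qquad \mathbf U=\mathbb E\,\bar{\mathbf u}_S,\qquad \mathbf R_S=\bar{\mathbf u}_S-\mathbf U .$$
Write $\|\mathbf v\|_{\mathbf d}^2=\sum_nd_nv(n)^2$. The next lemma applies the second-moment argument for stable algorithms [14, 15] to the remainder.

**Lemma 1.** *We have $\mathbb E\|\mathbf R_S\|_{\mathbf d}^2\le m\beta^2/4$ and $\mathbb E\langle\hat{\mathbf d}_S,\mathbf R_S\rangle^2\le10\beta^2$.*

*Proof.* By the Efron–Stein inequality, each coordinate of $\mathbf u_S$ has variance at most $m\beta^2/4$. The vector $\mathbf R_S$ arises from $\mathbf u_S-\mathbb E\mathbf u_S$ by subtracting its $\mathbf d$-mean, which cannot increase $\|\cdot\|_{\mathbf d}$. This proves the first bound.

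Let $\mathbb E_i$ denote averaging over $z_i$. Put $\mathbf r_i=\mathbb E_i\mathbf R_S$ and $g_i=r_i(z_i)$. One index changes each coordinate of $\mathbf R_S$ by at most $2\beta$, so $|g_i-R_S(z_i)|\le2\beta$. The vector $\mathbf r_i$ is independent of $z_i$ and has $\mathbf d$-mean zero. Hence
$$\mathbb E_ig_i=0,\qquad \mathbb Eg_i^2=\mathbb E\|\mathbf r_i\|_{\mathbf d}^2\le m\beta^2/4 .$$

For $j\ne i$, varying $z_j$ moves $g_i$ within an interval of length $2\beta$, so $\mathbb E(g_i-\mathbb E_jg_i)^2\le\beta^2$. From $\mathbb E_ig_i=\mathbb E_jg_j=0$ and Cauchy–Schwarz,
$$\mathbb E\,g_ig_j=\mathbb E\,(g_i-\mathbb E_jg_i)(g_j-\mathbb E_ig_j)\le\beta^2 .$$
Thus $\mathbb E(\frac1m\sum_ig_i)^2\le\frac54\beta^2$. The second bound follows because $(2+\sqrt{5/4})^2<10$. □

### 3.2 Progress in one round

From now on let $m\ge20(2L+1)/\varepsilon$, that is, $\varepsilon\ge20\beta+20/m$. Call a subsample $S$ *good for* $\mathbf d$ if, for some $\alpha\ge0$,
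$$\sum_nd_n\exp\{-\alpha(u_S(n)-\varrho(S))\}\le\exp\Big\{-\frac1{16m}\Big\}.\tag{1}$$

**Lemma 2.** *For every $\mathbf d$, a subsample drawn from $\mathbf d$ is good for $\mathbf d$ with probability at least $1/10$.*

*Proof.* Let $X=-\langle\hat{\mathbf d}_S,\mathbf U\rangle$ and $Y=\langle\hat{\mathbf d}_S,\mathbf R_S\rangle$. The edge on $\mathbf d$ exceeds the target by
$$\Delta:=\langle\mathbf d,\mathbf u_S\rangle-\varrho(S)=\varepsilon+X-Y .$$
Here $X$ is an average of $m$ i.i.d. centered variables bounded by 2 in absolute value. Its standard deviation is $s=\|\mathbf U\|_{\mathbf d}/\sqrt m$.

If $s\ge10/m$, we use the Berry–Esseen theorem, which holds with constant $1/2$ [16]. The distribution function of $X/s$ is then within $1/(ms)\le0.1$ of the standard normal one, so $\Pr(X\ge s/2)\ge1/5$. If $s<10/m$, Cantelli's inequality gives $\Pr(X\ge-s/2)\ge1/5$. In both cases
$$\Pr(X\ge s/2-10/m)\ge1/5 .$$

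By Lemma 1 and Markov's inequality, $\Pr(Y>15\beta)\le10/225$ and $\Pr(\|\mathbf R_S\|_{\mathbf d}^2>5m\beta^2)\le1/20$. So with probability at least $1/10$ we have both
$$\Delta\ge\frac s2+5\beta+\frac{10}m\qquad\text{and}\qquad\|\bar{\mathbf u}_S\|_{\mathbf d}\le\sqrt m\,(s+\sqrt5\,\beta)\le2\sqrt m\,\Delta .$$
On this event take $\alpha=1/(8m\Delta)\le1/80$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the left side of (1) is
$$e^{-\alpha\Delta}\sum_nd_ne^{-\alpha\bar u_S(n)}\le\exp\{-\alpha\Delta+4m\alpha^2\Delta^2\}=\exp\Big\{-\frac1{16m}\Big\}.\qquad\square$$

Among many subsamples drawn from $\mathbf d$, some are also good for nearby weightings. We take the idea of exploiting this through relative entropy from [11]. Here the joint minimization in step (c) makes the relative entropy exactly equal to the progress already made.

**Lemma 3.** *Let $k\ge1$ be an integer and $B\ge2^{2k+10}$. Given the past, with probability at least $1/2$ round $t$ either ends in the exceptional case or has $Z_t\le\exp\{-k/(16m)\}$.*

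*Proof.* Write $\mathbf d=\mathbf d^t$, and regard the subsamples as the start of an infinite i.i.d. sequence $S_1,S_2,\dots$. Let $e^{-G_j}$ be the minimum in step (c) over the first $j$ hypotheses, with $G_j=\infty$ in the exceptional case. Then $0=G_0\le G_1\le\cdots$.

Suppose $G_j<k/(16m)$, and let $\mathbf w$ be the updated weighting at a minimizer $\boldsymbol\alpha$. The optimality conditions give $\alpha_i(\langle\mathbf w,\mathbf u_{S_i}\rangle-\varrho(S_i))=0$ for $i\le j$. Therefore $\mathrm{KL}(\mathbf w\|\mathbf d)=G_j$.

Let $P$ and $Q$ be the probabilities that a subsample is good for $\mathbf w$ when it is drawn from $\mathbf w$ and from $\mathbf d$, respectively. Lemma 2 gives $P\ge1/10$, and the data processing inequality gives
$$k/16>\mathrm{KL}(\mathbf w^{\otimes m}\|\mathbf d^{\otimes m})\ge P\log(1/Q)-\log2 .$$
Hence $Q\ge2^{-k-10}$.

If $S_{j+1}$ is good for $\mathbf w$, keeping the first $j$ coefficients shows that $G_{j+1}\ge G_j+1/(16m)$. So the expected number of subsamples until $G_j\ge k/(16m)$ is at most $k2^{k+10}\le B/2$. Markov's inequality finishes the proof. □

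### 3.3 Convergence of Resampled AdaBoost$_\varrho$

**Theorem 4.** *Assume the base learner is $L$-stable and guarantees edge $\gamma$. Let $m=\lceil20(2L+1)/\varepsilon\rceil$ and $k=\max\{1,\lfloor\frac12\log_2B\rfloor-5\}$. Then Algorithm 1 returns a combined hypothesis with margin at least $\gamma-\varepsilon$, and its expected number of rounds is at most*
$$10\Big\lceil\frac{16\,m\log N}{k}\Big\rceil .$$
*For $L\ge1\ge\varepsilon$ this is $O\big(1+\frac{L\log N}{\varepsilon\log(eB)}\big)$.*

*Proof.* Every round has $Z_t\le1$, since zero coefficients are allowed. Use Lemma 2 if $k=1$ and Lemma 3 otherwise. Given the past, each round stops the algorithm or has $Z_t\le e^{-k/(16m)}$ with probability at least $1/10$. After $\lceil16m\log(N)/k\rceil$ such rounds the algorithm has stopped. This bounds the expectation.

If it stops in step 4 after round $T$, unrolling the updates gives, for every $n$,
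$$\exp\Big\{-\sum_{t,j}\alpha_{t,j}(u_{t,j}(n)-\varrho_{t,j})\Big\}=d_n^{T+1}\,N\prod_tZ_t\le1 .$$
The coefficients are not all zero, because $\prod_tZ_t<1$. So the output satisfies
$$\sum_{t,j}\alpha_{t,j}\,u_{t,j}(n)\ \ge\ \sum_{t,j}\alpha_{t,j}\,\varrho_{t,j}\qquad\text{for all }n.$$
In the exceptional case this holds by definition. Every target is at least $\gamma-\varepsilon$, which proves the margin bound. □

Lowering a target only makes (1) easier to satisfy. The same proof therefore shows that a fixed target $\varrho\le\gamma-\varepsilon$, as in [1], is reached within the same bound on the expected number of rounds.

### 3.4 Optimality

Now consider an arbitrary randomized boosting algorithm. In each round it submits up to $B$ weightings, which need not come from subsamples. In the end it outputs a convex combination of the hypotheses it has received.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds. Let $1\le L\le1/\varepsilon$ and $\ell=\log(eB)$, and assume*
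$$N\ge\max\{16,(L/\varepsilon)^4\},\qquad\frac L{\varepsilon\ell}\ge C(\log\log N)^4 .$$
*For every algorithm using at most $cL\log(N)/(\varepsilon\ell)$ rounds, there is an $L$-stable base learner guaranteeing edge $\varrho^*$ on which the output has margin at most $\varrho^*-2\varepsilon$ with probability at least $5/6$.*

We use random sign vectors, as in [4], and arrange that they must be discovered in order, as in [17]. The difficulty is to select among them in a Lipschitz way without losing a logarithmic factor. Our learner does this by a soft binary search whose tolerance grows quadratically with the level. The sensitivities of the levels are then summable. The larger tolerances cost little, because high levels contain few nodes.

*Proof.* Put $\Gamma=L/(\varepsilon\ell)$ and $\tau=\sqrt{50/\Gamma}$. Let $K$ be the largest power of two not exceeding $\log(N)/(15000\tau^2)$.

The *nodes* are $b=1,\dots,K-1$. Node $b$ has *level* $i$ if it is an odd multiple of $2^{i-1}$, and its tolerance is then $\tau_b=\tau i^2$. There are $K/2^i$ nodes of level $i$, for $1\le i\le\log_2K$. Since $K\le\Gamma\log N$, a large enough $C$ ensures that $K\ge2$ and that all $\tau_b\le1/5$.

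**The learner.** Take all labels to be $+1$, and draw independent uniform vectors $\mathbf v_1,\dots,\mathbf v_{K-1}\in\{\pm1\}^N$. Define
$$\mu_n(\mathbf d)=\min\{1,\ell d_n/\tau\},\qquad x_b(\mathbf d)=\langle\mathbf d,\mathbf v_b+\boldsymbol\mu(\mathbf d)\rangle,$$
and let $g_b(\mathbf d)$ be $-x_b(\mathbf d)/\tau_b-1$ clipped to $[0,1]$. The term $\boldsymbol\mu$ will keep concentrated weightings from passing a node by luck.

Start with the interval $(0,K]$ and halve it repeatedly. At midpoint $b$, keep the right half with probability $g_b(\mathbf d)$ and the left half otherwise. Let $p_b(\mathbf d)$ be the probability of ending in $(b-1,b]$, for $1\le b\le K$. The learner returns
$$\mathbf u(\mathbf d)=\frac{2\varepsilon}\tau\sum_{b<K}p_b(\mathbf d)\,\big(\mathbf v_b+\boldsymbol\mu(\mathbf d)+2\tau_b\mathbf 1\big).\tag{2}$$
The hypothesis class is the set of all its outputs. The vectors in parentheses have entries of size at most $2.4$, and $(2\varepsilon/\tau)^2=0.08\,\varepsilon L/\ell\le0.08$. So $\mathbf u(\mathbf d)\in[-1,1]^N$.

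If $b<K$ and $p_b>0$, the search can turn left at $b$. Then $g_b<1$, which means $x_b+2\tau_b>0$. Hence the learner guarantees edge $0$.

**Stability.** Let $\delta=\|\mathbf d-\mathbf d'\|_1$. The function $x\mapsto x\min\{1,\ell x/\tau\}$ is 2-Lipschitz on $[0,1]$, so $|g_b(\mathbf d)-g_b(\mathbf d')|\le3\delta/\tau_b$. The two searches can therefore be coupled so that they separate with probability at most $\sum_i3\delta/(\tau i^2)\le5\delta/\tau$. Thus $\|\mathbf p(\mathbf d)-\mathbf p(\mathbf d')\|_1\le10\delta/\tau$, and
$$\|\mathbf u(\mathbf d)-\mathbf u(\mathbf d')\|_\infty\le\frac{2\varepsilon}\tau\cdot\frac{24+\ell}\tau\,\delta\le\frac{50\varepsilon\ell}{\tau^2}\,\delta=L\delta .$$

**A hard weighting.** Put $\omega_n=\prod_b(1-5\tau_bv_b(n))\ge0$. These variables are independent, with $\mathbb E\omega_n=1$ and $\mathbb E\,\omega_nv_b(n)=-5\tau_b$. Since $\sum_{i\ge1}i^42^{-i}=150$,
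$$\mathbb E\omega_n^2\le\exp\Big\{25\sum_b\tau_b^2\Big\}\le\exp\{3750\,\tau^2K\}\le N^{1/4}.$$
Consider the three events
$$\sum_n\omega_n\ge\frac N2,\qquad\max_n\omega_n\le N^{3/4},\qquad\sum_n\omega_n(v_b(n)+4\tau_b)\le0\ \text{ for all }b .$$
By Chebyshev's inequality and union bounds, they fail with probability at most $4N^{-3/4}$, $N^{-1/4}$ and $4KN^{-3/4}/\tau^2$, respectively. The last quantity is at most $N^{-1/4}\log N$, because $\Gamma\le N^{1/4}$. Since $N\ge C^4$, all three hold with probability at least $0.99$ when $C$ is large.

In that case let $\mathbf d^*$ be proportional to $\boldsymbol\omega$. Then $\langle\mathbf d^*,\mathbf v_b\rangle\le-4\tau_b$ for all $b$. Also $\|\mathbf d^*\|_\infty\le2N^{-1/4}\le2\varepsilon/L\le\tau^2/\ell$, so $\langle\mathbf d^*,\boldsymbol\mu(\mathbf d)\rangle\le\tau$ for all $\mathbf d$. By (2),
$$\langle\mathbf d^*,\mathbf u(\mathbf d)\rangle\le-2\varepsilon\,(1-p_K(\mathbf d))\qquad\text{for all }\mathbf d .\tag{3}$$
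This gives $\varrho^*\le0$. Theorem 4, applied with arbitrarily small accuracy, gives $\varrho^*\ge0$. So the learner guarantees edge $\varrho^*=0$. By (3), the output has margin at most $-2\varepsilon$ unless some query has $p_K>0$.

**Such a query is hard to find.** First fix a weighting $\mathbf d$ independent of $\mathbf v_b$, where $b$ has level $i$. With $\lambda=2\ell/\tau$,
$$\log\cosh(\lambda d_n)\le\min\{\lambda d_n,\lambda^2d_n^2/2\}=\lambda d_n\mu_n(\mathbf d).$$
Hence $\mathbb Ee^{-\lambda x_b(\mathbf d)}\le1$, and
$$\Pr(g_b(\mathbf d)>0)=\Pr(x_b(\mathbf d)<-\tau_b)\le e^{-2\ell i^2}\le e^{-2i^2}/B .\tag{4}$$

Fix the algorithm's random seed. We simulate its run while keeping a counter $f$, initially $0$. A node $b$ of level $i$ is a *guard* if $b-2^{i-1}\le f<b$.

Suppose $g_b(\mathbf d)=0$ for all guards. Then the left endpoint of the search interval never exceeds $f$: by induction, every midpoint greater than $f$ that the search meets is a guard, and the search turns left there. So $\mathbf p(\mathbf d)$ is supported on $\{1,\dots,f+1\}$, and $\mathbf u(\mathbf d)$ can be computed from the vectors $\mathbf v_b$ with $b\le f+1$.

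In each round, *test* all guards on all queries of that round.

- If some guard has $g_b>0$ on some query, let $f$ *jump* to the largest such guard and test again.
- Otherwise answer the queries as just described and increase $f$ by one.

Stop the simulation if $f$ reaches $K$. As long as $f<K$, all answered queries have $p_K=0$.

The counter increases after every test, so a node $b$ of level $i$ is tested at most $2^{i-1}$ times. Consider the modified simulation in which all tests of $b$ are declared negative, and which stops as soon as $f$ would reach or pass $b$. Its queries are independent of $\mathbf v_b$, and it agrees with the true simulation until the first positive test of $b$. By (4), node $b$ ever tests positive with probability at most $2^{i-1}e^{-2i^2}$.

A jump to $b$ happens at most once and has length at most $2^{i-1}$. The expected total length of all jumps is therefore at most
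$$\sum_{i\ge1}\frac K{2^i}\,4^{i-1}e^{-2i^2}<0.07K .$$
With probability at least $0.86$ the total is at most $K/2$. In that case fewer than $K/2$ rounds leave $f<K$.

Since $K>\Gamma\log(N)/(1.5\cdot10^6)$, we may take $c=1/(3\cdot10^6)$. Finally, average over the seed and condition on the three events above. Some fixed choice of the $\mathbf v_b$ satisfies (3) and lets the algorithm find a query with $p_K>0$ with probability at most $0.14/0.99<1/6$. □

## 4 An Illustration: Reweighting Is Slow

One might suspect that the speed in Theorem 4 comes from stability and line search alone. The following example rules this out. Most of its examples keep the weights circling, while every hypothesis is slightly wrong on a few others, whose weight grows very slowly.

**Theorem 6.** *There is an absolute constant $L_0$ such that for all $0<\varepsilon\le10^{-5}$ and $N>40$, some $L_0$-stable base learner with edge always equal to $\varrho^*=0$ has the following property. Start from the uniform weighting and set*
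$$d_n^{t+1}\propto d_n^t\exp\{-\alpha_tu_n(\mathbf d^t)\}$$
*with arbitrary $\alpha_t\in[0,1]$. If $T\le\log(N/20-1)/(32000\,\varepsilon^2)$, then every convex combination of the first $T$ hypotheses has margin at most $-2\varepsilon$. In these rounds, line search with target $-\varepsilon$ does choose $\alpha_t\in[0,1]$.*

The theorem covers Algorithm 1 with $B=1$ and the subsample replaced by $\mathbf d^t$. It also covers the closed-form coefficients of [1] for any fixed or adaptive targets in $[-3/4,0]$. On the same learner, resampling needs $O(\log(N)/\varepsilon)$ calls.

*Proof.* Call $20\lfloor(N-1)/20\rfloor$ of the examples *ordinary* and the rest, between 1 and 20 in number, *special*. For $\theta\in\mathbb R^2$ let $P_\theta(\xi)\propto e^{\langle\theta,\xi\rangle}$ on $\{\pm1\}^2$. Its mean is $\tanh\theta$, taken coordinatewise. Give the ordinary examples types $\xi_n\in\{\pm1\}^2$ in the proportions $P_{(\log3,0)}$, which are $9:9:1:1$.

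On the annulus $A=\{1\le|\theta|\le2\}$ define
$$V(\theta)=\frac{\theta^\perp+(1-|\theta|)\theta}{8|\theta|},$$
where $\theta^\perp$ is $\theta$ rotated by a right angle. Then $1/8\le|V|\le\sqrt2/8$. For $\eta\in[0,1]$, the point $\theta+\eta V(\theta)$ has radial component in $[1,2-\eta/8]$ and tangential component $\eta/8$, so it lies in $A$.

The map $\tanh\theta\mapsto V(\theta)$ is Lipschitz on $\tanh A$. Extend it to a Lipschitz map $F:\mathbb R^2\to\mathbb R^2$ with $|F|\le\sqrt2/8$. Given $\mathbf d$, let $q$ be the total weight of the special examples. Put $a=\sum_{n\text{ ordinary}}d_n\xi_n$ and $\bar a=a/\max\{1-q,1/2\}$. The learner returns
$$u_n(\mathbf d)=\begin{cases}4\varepsilon q-\langle F(\bar a),(1-q)\xi_n-a\rangle,&n\text{ ordinary},\\-4\varepsilon(1-q),&n\text{ special}.\end{cases}$$
These values are bounded in size by $1/2+4\varepsilon$ and are Lipschitz in $\mathbf d$ with an absolute constant. The edge is identically zero, so $\varrho^*\ge0$ for the class of all outputs. No output is positive on a special example, so $\varrho^*=0$.

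Suppose that $q\le1/2$ and that the types of the ordinary examples have conditional law $P_\theta$ with $\theta\in A$. This holds initially. An update with coefficient $\alpha\in[0,1]$ replaces $\theta$ by $\theta+\eta V(\theta)\in A$, where $\eta=\alpha(1-q)\ge\alpha/2$. It increases $\log\frac q{1-q}$ by $4\varepsilon\alpha-\Lambda(\eta)$, where
$$\Lambda(\eta)=\log\mathbb E_{\xi\sim P_\theta}\exp\{\eta\langle V(\theta),\xi-\tanh\theta\rangle\}.$$
We have $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''\ge|V(\theta)|^2/\cosh^2 2\ge1/1000$ on $[0,1]$. So the increase is at most
$$4\varepsilon\alpha-\alpha^2/8000\le32000\,\varepsilon^2 .$$
Initially $\log\frac q{1-q}\le-\log(N/20-1)$. Hence $q\le1/2$ in the first $T$ rounds, and all their hypotheses are at most $-2\varepsilon$ on the special examples.

For the line search, let $\psi(\alpha)=\log\sum_nd_ne^{-\alpha(u_n+\varepsilon)}$, so that $\psi'(0)=-\varepsilon$. The variance of $\mathbf u$ under $\mathbf d$ is at least $(1-q)^3\Lambda''(0)\ge1/8000$. For $\alpha\in[0,1]$ the updated weights are at least $e^{-2}\mathbf d$, so $\psi''(\alpha)\ge e^{-2}/8000>\varepsilon$. Thus $\psi'(1)>0$, and the minimizer of the convex function $\psi$ lies in $[0,1]$. □

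## 5 Conclusion

We have determined how much Lipschitz continuity of the base learner helps in maximizing the margin. In the range of Theorem 5, the optimal number of rounds with $B$ calls each is
$$\Theta\Big(\frac{L\log N}{\varepsilon\log(eB)}\Big).$$
AdaBoost$_\varrho$ attains it when it is run on subsamples whose size does not depend on $N$. Given the exact weights instead, it can be slower by a factor of order $1/\varepsilon$.

These are worst-case bounds on calls and rounds, and the constants have not been optimized. They apply to real-valued learners such as regularized kernel methods, but not to ordinary decision trees, which are discontinuous in the weights.
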